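\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ll}{\mathscr L}
\newcommand{\Ha}{\mathscr H}
\newcommand{\INT}{\operatorname{int}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cc}{\mathfrak c}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{On the modulus of continuity needed for the evoluted set\\ to have negligible boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boarotto, Caravenna, Rossi and Vittone proved that the set swept in finite time by a Lipschitz flow in $\R^n$ has negligible boundary, if the initial set has negligible boundary and positive upper density at $\Ha^{n-1}$-almost every boundary point. We show that for $n\ge3$ no weaker modulus of continuity can replace the Lipschitz one, even for divergence-free fields with unique trajectories. We then determine what is gained by asking more of the initial set, for $n\geq3$ and for autonomous fields with bounded divergence and unique trajectories. Under positive lower density, a concave modulus suffices if and only if it is Osgood. Under an interior corkscrew condition, it suffices if and only if it dominates no power $r^\alpha$, $\alpha<1$, near the origin.
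\end{abstract}

\section{Introduction}

Let $v$ be a vector field on $\R^n$ with flow $\Phi_t$. The \emph{evoluted set} of $S\subset\R^n$ at time $t\ge0$ is
\[
S^t:=\bigcup_{\tau\in[0,t]}\Phi_\tau(S).
\]
It collects the states that can be reached from $S$ by slowing down the motion at will. In the control of the continuity equation one needs to know that absolutely continuous measures give no mass to $\partial(S^t)$, see \cite{DMR}. Boarotto, Caravenna, Rossi and Vittone \cite[Theorem 1]{BCRV} proved that $\Ll^n(\partial(S^t))=0$ whenever $v$ is Lipschitz, $\Ll^n(\partial S)=0$, and $S$ has positive upper density at $\Ha^{n-1}$-almost every point of $\partial S$. They showed by examples that neither the density hypothesis nor the finiteness of $t$ can be dropped. This leaves the hypothesis on $v$, and we ask:

\smallskip
{\it How regular must the vector field be, if it is already known to generate a flow of homeomorphisms that distort volume by a bounded factor?}
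\smallskip

The answer depends on how thick $S$ is at its boundary. We call \emph{modulus} a continuous, increasing, concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$, and we write $[v]_\omega:=\sup_{x\ne y}|v(x)-v(y)|/\omega(|x-y|)$.

\begin{defi}[Admissible field]
A vector field $v:\R^n\to\R^n$ is \emph{$\omega$-admissible} if $[v]_\omega<\infty$, its distributional divergence is bounded, and every Cauchy problem for $\dot x=v(x)$ has a unique solution, forward and backward in time.
\end{defi}

For $\omega(r)=r$ the admissible fields are exactly the Lipschitz ones.

\begin{defi}[Three classes of initial sets]
Let $S\subset\R^n$ satisfy $\Ll^n(\partial S)=0$, and put
\[
\theta(x,r):=\frac{\Ll^n(S\cap B(x,r))}{\Ll^n(B(x,r))},\qquad
\kappa(x,r):=\sup\Big\{\frac\rho r:\ S\cap B(x,r)\text{ contains an open ball of radius }\rho\Big\},
\]
with $\sup\emptyset:=0$. For $\nu\in\{1,2,3\}$, we say that $S$ is \emph{of class} (S$\nu$) if the corresponding condition holds at $\Ha^{n-1}$-almost every $x\in\partial S$:
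\[
\text{(S1)}\ \ \limsup_{r\to0}\theta(x,r)>0,\qquad
\text{(S2)}\ \ \liminf_{r\to0}\theta(x,r)>0,\qquad
\text{(S3)}\ \ \liminf_{r\to0}\kappa(x,r)>0.
\]
\end{defi}

Class (S1) is the one of \cite{BCRV}, and (S3) is an interior corkscrew condition. To these three decreasing classes of sets we match three increasingly weak conditions on the modulus:
\[
\text{(M1)}\ \ \sup_{r>0}\frac{\omega(r)}r<\infty,\qquad
\text{(M2)}\ \ \int_0^1\frac{dr}{\omega(r)}=\infty,\qquad
\text{(M3)}\ \ \liminf_{r\to0}\frac{\omega(r)}{r^\alpha}=0\ \text{ for all }\alpha<1.
\]
Near the origin, $r\log(1/r)$ satisfies Osgood's condition (M2) but not (M1), and $r\log^2(1/r)$ satisfies (M3) but not (M2). Our main result says that the matching is exact.

\begin{thm}\label{t-main}
Let $n\ge3$, let $\omega$ be a modulus and let $\nu\in\{1,2,3\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Ll^n(\partial(S^t))=0$ for every $S\subset\R^n$ of class {\rm(S$\nu$)}, every $\omega$-admissible $v$ and every $t\ge0$.
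\item[(b)] $\omega$ satisfies {\rm(M$\nu$)}.
\end{enumerate}
The implication from {\rm(b)} to {\rm(a)} holds in every dimension.
\end{thm}

One of the six implications, from (b) to (a) for $\nu=1$, is the theorem of \cite{BCRV}. Most of our work goes into the counterexamples, which we obtain in the following form.

\begin{thm}\label{t-ex}
Let $n\ge3$, $\nu\in\{1,2,3\}$ and $\eta>0$, and let $\omega$ be a modulus violating {\rm(M$\nu$)}. There are a divergence-free $\omega$-admissible field $v$, with $\|v-e_3\|_\infty+[v]_\omega\le\eta$, and a bounded open set $S$ with $\Ll^n(\partial S)=0$, satisfying condition {\rm(S$\nu$)} at \emph{every} boundary point, such that
\[
\Ll^n(\partial(S^t))>0\qquad\text{for every }t>0 .
\]
For $\nu=2$ the function $\theta$, and for $\nu=3$ the function $\kappa$, is bounded below on $\overline S\times(0,1]$ by a positive constant. If $n=3$, then $v$ is smooth outside a Cantor set and equals $e_3$ outside a compact set.
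\end{thm}

\begin{remark}
The case $\nu=1$ shows that the theorem of \cite{BCRV} fails as soon as $\omega(r)/r$ is unbounded, however slowly it grows. Neither compression of volume nor branching of trajectories is responsible, since the flow consists of measure-preserving homeomorphisms. What happens is that a set of positive measure is filled by orbits that touch $\partial S$ and never enter $S$.
\end{remark}

\begin{remark}
The restriction $n\ge3$ in Theorem~\ref{t-ex} is necessary. In the plane, divergence-free admissible fields give negligible boundaries for the whole class (S1), whatever the modulus (Proposition~\ref{p-plane}).
\end{remark}

Earlier results on the question concern fields that are at least Lipschitz:
\begin{itemize}
\item Duprez, Morancey and Rossi \cite{DMR} treated bounded open sets with a uniform interior cone condition.
\item Boarotto and Rossi \cite{BR} treated $C^{1,1}$ domains, and showed that $\Ll^n(\partial S)=0$ alone is not enough.
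\item In \cite{BCRV} the class (S1) is reached by using that bi-Lipschitz maps preserve density points. Our flows need not be bi-Lipschitz. For (S2) we use instead a maximal inequality for balls whose radius grows with time, and for (S3) a porosity estimate on short time intervals.
\end{itemize}
Divergence-free fields with an arbitrary non-Osgood modulus were recently constructed by Colombo and Kumar \cite{CK} and by Liss, Luan and Tan \cite{LLT}, in order to destroy uniqueness for the ODE or for the transport equation. Our examples must keep every trajectory unique, and for $\nu=1$ they also cover Osgood moduli. For $\nu=2,3$ we borrow the ``Peano snake'' of Alberti, Crippa and Mazzucato \cite{ACM}.

Section~\ref{s-prel} fixes notation and gathers the tools. Theorem~\ref{t-ex} is proved in Section~\ref{s-ex}. Section~\ref{s-main} contains the positive results, the proof of Theorem~\ref{t-main} and the planar case.

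\section{Definitions and preliminary results}\label{s-prel}

We write $\Ll^n$ also for Lebesgue outer measure, $\INT A$ for the interior of $A$, and $\nabla^\perp:=(-\partial_2,\partial_1)$. Given a modulus $\omega$, we set
\[
\ell(r):=\omega(r)/r,
\]
which is non-increasing by concavity. An admissible field grows at most linearly. By uniqueness, its flow is therefore a group of homeomorphisms of $\R^n$, jointly continuous in $(t,x)$.

In the next lemma, (a) is standard, (b) is a form of Aizenman's avoidance principle \cite{Aiz}, and (c) is the topological step of \cite{BCRV}.

\begin{lemma}\label{l-flow}
Let $v$ be $\omega$-admissible and $t\ge0$.
\begin{enumerate}
\item[(a)] $\Ll^n(\Phi_\tau(A))\le e^{|\tau|\,\|\dv v\|_\infty}\Ll^n(A)$ for all $A\subset\R^n$ and $\tau\in\R$.
\item[(b)] If $\Ha^{n-1}(N)=0$, then $\Ll^n(N^t)=0$.
\item[(c)] For any $S\subset\R^n$, the set $E:=\partial(S^t)$ satisfies $E\subset(\partial S)^t$, and $\Phi_{-\tau}(E)\cap\INT S=\emptyset$ for all $\tau\in[0,t]$.
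\end{enumerate}
\end{lemma}

\begin{proof}
(a) The flows of the mollifications of $v$ converge to $\Phi$, by uniqueness. They satisfy $\int f\circ\Phi_{-\tau}\le e^{|\tau|\|\dv v\|_\infty}\int f$ for $0\le f\in C_c(\R^n)$, and so does $\Phi$ by Fatou's lemma. This gives the claim for open sets, hence for all sets.

(b) We may assume that $N$ is bounded. Let $V\ge1$ bound $|v|$ on the $2$-neighbourhood of $N$, and let $x\in N$, $r\le1$. If $y\in B(x,r)^t$, then $\Phi_{-s}(y)\in B(x,2r)$ for all $s$ in a subinterval of $[0,t+1]$ of length $r/V$. By Fubini's theorem and (a),
\[
\Ll^n(B(x,r)^t)\le\frac Vr\int_0^{t+1}\Ll^n\big(\Phi_s(B(x,2r))\big)\,ds\le Cr^{n-1}.
\]
Now cover $N$ by such balls with $\sum r^{n-1}$ arbitrarily small.

(c) The set $(\overline S)^t$ is closed, because $[0,t]$ is compact, and $(\INT S)^t$ is open. Hence $E\subset(\overline S)^t\setminus(\INT S)^t$, which gives both claims.
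\end{proof}

The counterexamples are assembled from smooth planar motions.

\begin{defi}[Stirring]
A \emph{stirring} of a set $U\subset\R^2$ is a smooth field $\beta(z,\tau)\in\R^2$, divergence-free in $z$, with compact support in $\INT U\times(0,1)$. Its \emph{end map} is its flow from time $0$ to time $1$. To \emph{run} $\beta$ on $[\tau_0,\tau_0+\vartheta]$ is to use the field $\vartheta^{-1}\beta(z,(\tau-\tau_0)/\vartheta)$.
\end{defi}

The following interpolation estimate is elementary; compare \cite[Lemma 2.2]{CK}. Seminorms are taken in $(z,\tau)\in\R^3$.

\begin{lemma}\label{l-mod}
Let $\beta$ be a stirring with $|\beta|+|\partial_\tau\beta|\le M\rho$ and $|\nabla_z\beta|\le M$. If $f$ is obtained by running $\beta$ on an interval of length $\vartheta\ge\rho$, then $[f]_\omega\le 2M/(\vartheta\,\ell(\rho))$. Moreover, $[\sum f_i]_\omega\le2\max_i[f_i]_\omega$ for finitely many fields with disjoint supports.
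\end{lemma}

\begin{proof}
We have $|f(x)-f(x')|\le2M\vartheta^{-1}\min\{|x-x'|,\rho\}$. Also $\min\{h,\rho\}\le\omega(h)/\ell(\rho)$, because $\omega$ increases and $\ell$ does not. The second claim holds because each of $x,x'$ lies in at most one support.
\end{proof}

We shall use three classical facts. Here $Q$ is a closed square, $R=[0,1]\times[-a,a]$, and all maps are smooth.
\begin{enumerate}
\item[(F1)] Consider two orientation-preserving embeddings $g,g':R\to Q$ that agree near the sides $\{0,1\}\times[-a,a]$, send these sides into $\partial Q$ away from the corners, and send the rest of $R$ into $\INT Q$. Then $g'=\psi\circ g$ near $[0,1]\times\{0\}$, for a diffeomorphism $\psi$ of $Q$ equal to the identity near $\partial Q$. This is the Schoenflies theorem for arcs, together with the uniqueness of tubular neighbourhoods and isotopy extension; see \cite{Hirsch} for the last two.
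\item[(F2)] If $U\subset\R^2$ is open and connected, $f>0$, and $f-1$ has compact support in $U$ and zero integral, then $(f\circ m)\det Dm=1$ for a compactly supported diffeomorphism $m$ of $U$ (Moser \cite{Moser}).
\item[(F3)] An area-preserving diffeomorphism of $Q$ equal to the identity near $\partial Q$ is the end map of a stirring of $Q$. Indeed, Smale's theorem \cite{Smale} gives an isotopy to the identity, and Moser's argument makes it area-preserving.
\end{enumerate}

\section{Counterexamples}\label{s-ex}

We work in $\R^3=\R^2\times\R$, with $v(z,\tau)=(b(z,\tau),1)$. The orbits of $v$ are then the graphs of the solutions of $\dot z=b(z,\tau)$.

The idea is the following. A planar rectangle $P$ lies next to a rectangle $W$, and $S$ is placed along the orbits of $W$. We cut most of $P$ into small rectangles and give up the rest, which supplies new, small copies of $W$. The small rectangles are brought one after another next to such a copy. While one of them waits there, the whole procedure is repeated at the smaller scale. Since one copy of $W$ serves many rectangles in turn, little area is given up. Thus a subset of $P$ of positive area survives, and each of its points reaches $\partial S$ at a time of its own.

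This gives thickness along a sequence of scales, as in (S1). For (S2) and (S3) the intermediate scales must be filled, and we do so by first folding $P$ and $W$ together. We describe the two basic moves, then the three ways of folding, and then treat all cases at once.

\subsection*{Two moves}

Let
\[
Q:=[0,1]\times[-\tfrac12,\tfrac12],\qquad D:=[-1,2]\times[-1,1],\qquad R:=[0,1]\times[-a,a],\qquad W:=[0,1]\times[-a,0],
\]
where $a$ is given by the next lemma. The \emph{tiles of order $k$} are the $25^k$ closed squares of side $5^{-k}$ in the regular subdivision of $Q$. The lemma is a version of the construction in \cite[Section 8]{ACM}. We include a proof because we need the exact form of the end map, and the freedom to act on some tiles only.

\begin{lemma}[Folding]\label{l-snake}
There are constants $a\in(0,\frac1{10})$ and $\delta,c_0,C_0>0$, and a finite family $\mathcal G$ of smooth area- and orientation-preserving embeddings $g:R\to Q$, containing the identity, with the following properties. Each $g\in\mathcal G$ is a rigid motion on $[0,a]\times[-a,a]$, and $g(W)$ contains a disc of radius $c_0$ at distance greater than $\delta$ from $\partial Q$.

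The tiles can be numbered $Q_{k,i}=p_{k,i}+5^{-k}Q$, $0\le i<25^k$, with $Q_{k+1,25i+l}\subset Q_{k,i}$ for $0\le l<25$, and given maps $\phi_{k,i}=p_{k,i}+5^{-k}g_{k,i}$, with $g_{k,i}\in\mathcal G$ and $\phi_{0,0}=\mathrm{id}$, so that the following holds. For every $k$ and every family $\mathcal A$ of tiles of order $k$ there is a stirring $\beta$ of $D$ such that:
\begin{enumerate}
\item[(a)] $|\beta|+|\partial_\tau\beta|\le C_05^{-k}$ and $|\nabla_z\beta|\le C_0$;
\item[(b)] $\beta$ vanishes at distance greater than $\delta5^{-k}$ from the tiles of $\mathcal A$;
\item[(c)] its end map sends $\phi_{k,i}\big(\frac{l+s}{25},y\big)$ to $\phi_{k+1,25i+l}(s,y)$, for $Q_{k,i}\in\mathcal A$, $0\le l<25$ and $(s,y)\in R$.
\end{enumerate}
\end{lemma}

\begin{proof}
We shall decrease $a$ finitely many times.

\emph{The embeddings.} A \emph{type} $e$ is an ordered pair of distinct sides of $Q$, called entry and exit. For each type choose a smooth embedded arc $\Gamma_e:[0,1]\to Q$, joining the midpoints of these sides through $\INT Q$. We require that it runs along the normals at unit speed near its ends, and that it cuts $Q$ into two parts \emph{of equal area}. For the type (left, right) take $\Gamma_e(s)=(s,0)$.

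Let $\mathbf n$ be the left unit normal of $\Gamma_e$, and put $g_e(s,y):=\Gamma_e(s)+f(s,y)\mathbf n(s)$. The function $f$ is determined for small $|y|$ by $f(s,0)=0$ and $\det Dg_e=1$, which is an ordinary differential equation in $y$. Near $s=0$ and $s=1$ we have $f=y$, so $g_e$ is rigid there. For small $a$, $g_e$ embeds $R$ in $Q$, and only the short sides meet $\partial Q$. Let $\mathcal G$ consist of these maps.

Take $\delta<\frac14$ so small that each $\Gamma_e$ meets the discs of radius $\delta$ about its endpoints only in the normal segments, and that $\Gamma_e(\frac12)$ has distance greater than $\delta$ from $\partial Q$. Once $a$ is fixed, a disc in $g_e(W)$ close to $\Gamma_e(\frac12)$ gives $c_0$.

\emph{The numbering.} For each type $e$, number the $25$ tiles of order $1$ along a path of adjacent tiles, from the middle of the entry side to the middle of the exit side. Up to symmetries there are two cases:
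\[
\begin{matrix}2&3&14&15&16\\1&4&13&18&17\\0&5&12&19&24\\7&6&11&20&23\\8&9&10&21&22\end{matrix}
\qquad\qquad\qquad
\begin{matrix}8&9&10&11&12\\7&6&21&20&13\\0&5&22&19&14\\1&4&23&18&15\\2&3&24&17&16\end{matrix}
\]
The path gives the $l$-th tile $p_l+\frac15Q$ a type $e_l$. Starting from $Q$ with type (left, right) and iterating, we number all tiles and give each a type. Let $g_{k,i}$ be the embedding associated with the type of $Q_{k,i}$.

Define $g_e':R\to Q$ by $g'_e(\frac{l+s}{25},y):=p_l+\frac15g_{e_l}(s,y)$. Consecutive pieces are given by the same affine map near their junction, so $g_e'$ is a smooth area-preserving embedding. Its core $g'_e([0,1]\times\{0\})$ leaves half of each of the $25$ tiles on its left. Hence this core also cuts $Q$ into two parts of equal area.

\emph{The motion.} Let $\xi:=-(\log5)\nabla^\perp(z_1z_2\zeta(|z|))$, where $\zeta$ is a smooth cut-off equal to $1$ near $0$ and supported in $[0,\delta)$. This field is odd and tangent to both axes, and its time-one map is $(5z_1,z_2/5)$ near the origin. Place a copy of $\xi$ at each endpoint of $\Gamma_e$, with first axis normal to $\partial Q$, and let $H_e$ be the resulting time-one map. It preserves $Q$ and the image of $\Gamma_e$. For small $a$, the embeddings $H_e\circ g_e$ and $g_e'$ agree near the short sides of $R$: for instance, both equal $g_e(5s,y/5)$ near $s=0$.

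By (F1), $g'_e=\psi\circ H_e\circ g_e$ near $[0,1]\times\{0\}$. Thus $\det D\psi=1$ near $\partial Q\cup\Gamma_e$. Each component of $\INT Q\setminus\Gamma_e$ has area $\frac12$, and so has its image under $\psi$. Applying (F2) on both components, we can make $\psi$ area-preserving without changing it near $\partial Q\cup\Gamma_e$. After decreasing $a$, the identity $g'_e=\psi\circ H_e\circ g_e$ holds on all of $R$. By (F3), $\psi$ is the end map of a stirring $\beta_e$ of $Q$.

Finally we define $\beta$. In the first half of the time we use copies of $\xi$, scaled by $5^{-k}$ and smoothly reparametrized in time, at the entry and exit points of the tiles of $\mathcal A$. Their supports are disjoint, and each tile of $\mathcal A$ meets only the copies at its own entry and exit. In the second half we use in each tile of $\mathcal A$ the scaled copy of the appropriate $\beta_e$. Then (b) and (c) hold by construction, and (a) holds because there are finitely many types.
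\end{proof}

For $j\ge0$ define
\[
\eps_j:=2^{-j-4}a,\qquad P_j:=[0,1]\times[\eps_j,a],\qquad \sigma_j(z):=\eps_j\,\big(z+(2,3)\big).
\]
Then $P_j\cap W=\emptyset$, and $\sigma_j(D)=[\eps_j,4\eps_j]\times[2\eps_j,4\eps_j]$ lies in $\INT P_j\cap[0,a]^2$. The second move translates rectangles by cutting off a linear stream function. This is a standard device, see e.g. \cite[Lemma 2.1]{CK}.

\begin{lemma}[Sorting]\label{l-sort}
There are pairwise disjoint translates $P_{j,1},\dots,P_{j,m_j}\subset\INT P_j\setminus\sigma_j(D)$ of $\sigma_j(P_{j+1})$, with $m_j\le\eps_j^{-2}$, whose total area is at least $(1-2^{-j-1})\Ll^2(P_j)$. For each $l$ there is a stirring of $P_j\setminus\sigma_j(W)$ whose end map $h_{j,l}$ translates $P_{j,l}$ onto $\sigma_j(P_{j+1})$. Its $C^1$ norm is at most $C16^j$, with $C$ depending only on $a$.
\end{lemma}

\begin{proof}
The rectangle $\sigma_j(P_{j+1})$ has width $\eps_j$ and height less than $\eps_j$. Place as many rows and columns of disjoint translates as possible in $[5\eps_j,1-\eps_j]\times[2\eps_j,a-\eps_j]$. They cover an area of at least
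\[
(1-7\eps_j)(a-4\eps_j)\ge a-5\eps_j\ge(1-2^{-j-1})a .
\]
The bound on $m_j$ follows by comparing areas.

Move $P_{j,l}$ vertically to the height of $\sigma_j(P_{j+1})$, and then horizontally onto it. Let $p(\tau)$ be the displacement, chosen constant near $\tau=0$ and $\tau=1$ and with uniformly bounded $C^2$ norm. The moving rectangle stays at distance at least $d_j:=\eps_j\eps_{j+1}$ from $\partial P_j\cup\sigma_j(W)$. Let $\zeta$ be a smooth cut-off equal to $1$ near $P_{j,l}$, supported in its $d_j/2$-neighbourhood, with $\|\zeta\|_{C^2}\le Cd_j^{-2}$. The required stirring is $\nabla^\perp\big(\zeta(z-p)(\dot p_2z_1-\dot p_1z_2)\big)$.
\end{proof}

\subsection*{Three plans}

A \emph{plan} for generation $j$ consists of an integer $N_j\ge1$ and a finite set of $q_j$ \emph{rounds} $\mu$. Each round comes with
\begin{itemize}
\item a map $F_\mu$, which is a composition of end maps of stirrings of $D$;
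\item a finite family $\mathcal P_\mu$ of \emph{patches}, that is, maps $\phi=p+5^{-N_j}g$ with $p\in\R^2$ and $g\in\mathcal G$;
\item a non-empty open set $V_\mu\subset F_\mu(W)$.
\end{itemize}
We require that each $F_\mu^{-1}\circ\phi$, $\phi\in\mathcal P_\mu$, is affine and $1$-Lipschitz on $P_j$. We also require that the rectangles $F_\mu^{-1}\phi(P_j)$, over all rounds and patches, cover $P_j$ exactly, with disjoint interiors.

\begin{example}[Plan for $\nu=1$]
There is one round, with $F_\mu=\mathrm{id}$ and $V_\mu=\INT W$. The patches are the $25^{N_j}$ homotheties that map $P_j$ onto the rectangles of its regular subdivision.
\end{example}

\begin{example}[Plan for $\nu=2$]
There is one round. We apply Lemma~\ref{l-snake} for $k=0,\dots,N_j-1$, each time to all tiles, and let $F_\mu$ be the composition of the end maps. The patches are the maps $\phi_{N_j,i}$, and $V_\mu:=\bigcup_i\phi_{N_j,i}(\INT W)$. By induction from Lemma~\ref{l-snake}(c),
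\begin{equation}\label{e-affine}
F_\mu^{-1}\circ\phi_{N_j,i}(s,y)=\big(25^{-N_j}(i+s),\,y\big)\qquad\text{on }R,
\end{equation}
so this is a plan.
\end{example}

\begin{example}[Plan for $\nu=3$]
Here $N_j=L(j+1)$, where the integer $L$ does not depend on $j$. The rounds are the words $\mu\in\{0,1\}^{j+1}$. In round $\mu$, a tile of order $k\le N_j$ is \emph{active} if, for every $h\ge1$ with $hL\le k$, the tile of order $hL$ containing it has number congruent to $\mu_h$ modulo $2$. A tile is \emph{retired} if it is not active but the tile of the preceding order containing it is. The order of a retired tile is a multiple of $L$.

We apply Lemma~\ref{l-snake} for $k=0,\dots,N_j-1$, each time to the active tiles only, and let $F_\mu$ be the composition of the end maps. The patches are the maps $\phi_{N_j,i}$ of the active tiles. They satisfy \eqref{e-affine}, and each tile of order $N_j$ is active in exactly one round.

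If $Q_{k,i}$ is retired, then $\phi_{k,i}(W)$ is part of the image of $W$ after the first $k$ stirrings. It contains an open disc of radius $c_05^{-k}$ which, by Lemma~\ref{l-snake}(b), the later stirrings do not move. We let $V_\mu$ be the union of these discs, one for each retired tile, and of the sets $\phi(\INT W)$, $\phi\in\mathcal P_\mu$.
\end{example}

Fix $\nu$ and the corresponding plans; the integers $N_j$ will be chosen in Lemma~\ref{l-par}. A \emph{slot} of generation $j$ is a pair $\lambda=(\mu,l)$, where $\mu$ is a round and $1\le l\le m_j$. Let $G_\lambda$ equal $\phi\circ h_{j,l}\circ\phi^{-1}$ on each $\phi(P_j)$, $\phi\in\mathcal P_\mu$, and the identity elsewhere. It is the end map of the stirring obtained by pushing forward the one of Lemma~\ref{l-sort} by all these patches. Put
\[
T_\lambda:=G_\lambda\circ F_\mu,\qquad \Sigma_\lambda:=\{\phi\circ\sigma_j:\ \phi\in\mathcal P_\mu\}.
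\]
On $D$, each $\sigma\in\Sigma_\lambda$ is a similarity of ratio $5^{-N_j}\eps_j$, since the maps in $\mathcal G$ are rigid on $[0,a]^2$. The following properties hold.
\begin{enumerate}
\item[(P1)] The sets $\sigma(D)$, $\sigma\in\Sigma_\lambda$, are disjoint subsets of $T_\lambda(P_j)$, while $V_\mu\subset T_\lambda(W)$.
\item[(P2)] For $\sigma\in\Sigma_\lambda$, the map $A_{\lambda,\sigma}:=T_\lambda^{-1}\circ\sigma$ is affine and $\frac12$-Lipschitz on $P_{j+1}$. The rectangles $A_{\lambda,\sigma}(P_{j+1})$, over all pairs $(\lambda,\sigma)$, are disjoint subsets of $P_j$, of total area at least $(1-2^{-j-1})\Ll^2(P_j)$.
\item[(P3)] None of these rectangles meets any of the sets $T_\lambda^{-1}\sigma(W)$, $\sigma\in\Sigma_\lambda$.
\end{enumerate}
Indeed, $G_\lambda$ is supported in $F_\mu(P_j)$, which gives (P1). Moreover $T_\lambda^{-1}\circ\phi\circ\sigma_j=(F_\mu^{-1}\circ\phi)\circ h_{j,l}^{-1}\circ\sigma_j$ maps $P_{j+1}$ onto $F_\mu^{-1}\phi(P_{j,l})$ and $W$ onto $F_\mu^{-1}\phi(\sigma_j(W))$. This gives (P2) and (P3).

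\subsection*{The vector field and the initial set}

A \emph{cell} of generation $j$ will be a pair $\cc=(\chi,J)$, where $\chi$ is a similarity of ratio $r_j$ and $J$ is a compact interval of length $t_j$. Its \emph{body} is $\Omega_\cc:=\chi(D)\times J$. The only cell of generation $0$ is $(r_0\,\mathrm{id},[0,1])$, and
\[
r_{j+1}:=5^{-N_j}\eps_jr_j,\qquad t_{j+1}:=\frac{t_j}{3q_jm_j}.
\]
Given $\cc$, divide $J$ into equal intervals, one for each slot $\lambda=(\mu,l)$. Divide each of these into three equal parts, and call $J_\lambda$ the closed middle one. We define a smooth field $b_\cc$ slot by slot, pushing all stirrings forward by $\chi$.
\begin{itemize}
\item In the first half of the first third, we run in succession the stirrings that produce $F_\mu$. In the second half, we run the one that produces $G_\lambda$.
\item On $J_\lambda$ we set $b_\cc=0$.
\item In the last third, we run the first third backwards.
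\end{itemize}
Thus the flow maps of the first and last thirds are $\chi\circ T_\lambda^{\pm1}\circ\chi^{-1}$.

For $\nu=2,3$ we must say how the $N_j$ stirrings of $F_\mu$ share their time. In these cases $\omega$ is not Osgood, so
\[
\Lambda(r):=\sum_{k\ge0}\frac1{\ell(5^{-k}r)}\le\frac1{\log5}\int_0^{5r}\frac{d\rho}{\omega(\rho)}\longrightarrow0\qquad\text{as }r\to0 .
\]
The stirring of order $k$ is given the time $\vartheta_k:=t_{j+1}/\big(2\Lambda(r_j)\,\ell(5^{-k}r_j)\big)$. These times add up to less than $t_{j+1}/2$, and $b_\cc=0$ in the time left over.

The \emph{children} of $\cc$ are the cells $(\chi\circ\sigma,J_\lambda)$ with $\sigma\in\Sigma_\lambda$. Their bodies are disjoint compact subsets of $\INT\Omega_\cc$, near which $b_\cc$ vanishes. Let $b_j$ be the sum of the fields $b_\cc$ over the cells of generation $j$, and set
\[
b:=\sum_{j\ge0}b_j,\qquad S:=\bigcup_{\cc,\lambda}S_{\cc,\lambda},\quad S_{\cc,\lambda}:=\chi(V_\mu)\times\INT J_\lambda,\qquad
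Z:=\bigcap_{j\ge0}\ \bigcup_{\cc\text{ of generation }j}\Omega_\cc .
\]
The set $S$ is bounded and open, and $Z$ is a Cantor set. Every body meets $S$, so $Z\subset\overline S$.

\begin{lemma}\label{l-par}
If $\omega$ violates {\rm(M$\nu$)} and $\eta>0$, then $r_0$ and the $N_j$ can be chosen so that $r_j\le t_{j+1}$ and $[b_j]_\omega\le2^{-j}\eta$ for all $j$.
\end{lemma}

\begin{proof}
For $\nu=1$, read $\Lambda=0$ below. Suppose that
\begin{equation}\label{e-small}
r_j\le t_{j+1},\qquad 2\Lambda(r_j)\,\omega(r_j)\le t_{j+1}.
\end{equation}
Then Lemma~\ref{l-mod} applies to the sorting stirrings, with $\rho=5^{-N_j}r_j$, $M=C16^j$ and $\vartheta=t_{j+1}/2$. It also applies to the folding stirrings, with $\rho=5^{-k}r_j$, $M=C_0$ and $\vartheta=\vartheta_k$. All these pieces of $b_j$ have disjoint supports, so
\begin{equation}\label{e-cost}
[b_j]_\omega\le\frac C{t_{j+1}}\Big(\frac{16^j}{\ell(5^{-N_j}r_j)}+\Lambda(r_j)\Big),
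\end{equation}
with $C$ independent of $j$ and of the parameters. Note that the last term does not depend on $N_j$.

Let $\nu=1$ or $\nu=2$. Then $q_j=1$, so the sequence $(t_j)$ is fixed in advance, and $\ell(r)\to\infty$ as $r\to0$. Condition \eqref{e-small} and the bound $C\Lambda(r_j)/t_{j+1}\le2^{-j-1}\eta$ hold as soon as $r_j$ is below a threshold $\bar r_j>0$. Take $r_0<\bar r_0$. Given $r_j$, take $N_j$ so large that $r_{j+1}<\bar r_{j+1}$ and that the first term in \eqref{e-cost} contributes at most $2^{-j-1}\eta$.

Let $\nu=3$. There is $d\in(0,1)$ such that $1/\ell(r)\le\Lambda(r)\le Cr^d$ for $r\le1$. Hence it suffices to have
\[
r_j^d\le\eta'\,32^{-j}\,t_{j+1}\qquad\text{for all }j,
\]
with $\eta'>0$ small enough. We have $3q_jm_j\le C_1^{j+1}$, with $C_1$ independent of $L$. Therefore $t_{j+1}\ge C_1^{-(j+1)(j+2)/2}$, while $r_j\le r_05^{-Lj(j+1)/2}$. If $5^{Ld}\ge32C_1^3$, it follows that $r_j^d/t_{j+1}\le C_1r_0^d\,32^{-j}$. We fix such an $L$ and then take $r_0$ small.
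\end{proof}

From now on the parameters are those of Lemma~\ref{l-par}. Each $b_j$ is supported in $\R^2\times[0,1]$, so $\|b_j\|_\infty\le\omega(1)[b_j]_\omega$. The series defining $b$ thus converges uniformly. The field $v:=(b,1)$ is divergence-free, smooth outside $Z$, equal to $e_3$ outside a compact set, and
\begin{equation}\label{e-norm}
\|v-e_3\|_\infty+[v]_\omega\le2(1+\omega(1))\,\eta .
\end{equation}

\begin{lemma}\label{l-orbits}
Through each point of $\R^3$ there passes exactly one integral curve of $v$. The orbits through $Z$ do not meet $S$, and $\Ll^3(Z^2)>0$, where $Z^2$ is the evoluted set of $Z$ at time $2$.
\end{lemma}

\begin{proof}
Since $b$ is bounded and continuous, local solutions of $\dot\gamma=b(\gamma,\tau)$ exist and extend to $\R$. Let $\gamma$ be any global solution. We say that it \emph{visits} a cell $\cc=(\chi,J)$, of generation $j$, if its graph meets $\Omega_\cc$. In that case $\gamma(J)\subset\chi(D)$, because $b$ vanishes near $\chi(\partial D)\times J$. We call $\chi^{-1}\circ\gamma$ the \emph{position} of $\gamma$ in $\cc$, and denote by $u^-_\cc,u^+_\cc$ its values at the two ends of $J$.

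\emph{Step 1. If one of $u_\cc^\pm$ is a point $u\notin P_j$, then $u_\cc^-=u_\cc^+$, the position equals $T_\lambda(u)$ throughout each $J_\lambda$, and $\gamma$ visits no child of $\cc$.}

On the outer thirds of a slot, $\gamma$ follows the smooth field $b_\cc$. By (P1), $T_\lambda(u)$ lies in none of the sets $\sigma(D)$, so $\gamma$ is at rest during $J_\lambda$. The position is therefore $u$ at both ends of a slot if it is $u$ at one of them. The claim follows slot by slot.

\emph{Step 2. The positions at the two ends of a slot $\lambda$ either coincide, or lie in one and the same rectangle $A_{\lambda,\sigma}(P_{j+1})$, $\sigma\in\Sigma_\lambda$.}

They can differ only if $\gamma$ visits a child $\cc'=(\chi\circ\sigma,J_\lambda)$ with $u_{\cc'}^-\ne u_{\cc'}^+$. By Step 1 we then have $u_{\cc'}^\pm\in P_{j+1}$, and the two positions are $A_{\lambda,\sigma}(u_{\cc'}^\pm)$.

\emph{Step 3. Solutions through $Z$.} Suppose that the graph of $\gamma$ contains $p\in Z$. Let $\cc_0,\cc_1,\dots$ be the cells whose bodies contain $p$, and let $A_j$ be the map of (P2) associated with the child $\cc_{j+1}$ of $\cc_j$. By Step 1, $u^\pm_{\cc_j}\in P_j$ for every $j$. At the ends of the slot containing $\cc_{j+1}$, the positions in $\cc_j$ are $A_j(u^\pm_{\cc_{j+1}})\in A_j(P_{j+1})$. The rectangles in (P2) are disjoint, so by Step 2 the other slots do not change these positions. Hence
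\[
u^\pm_{\cc_j}=A_j(u^\pm_{\cc_{j+1}}),
\]
and at the beginning of every slot of $\cc_j$ the position lies in $A_j(P_{j+1})$.

By (P2), the nested rectangles $A_0\circ\dots\circ A_j(P_{j+1})$ shrink to a single point $\pi(p)$, and the map $\pi:Z\to P_0$ is injective. We have shown that
\begin{equation}\label{e-ends}
\gamma(0)=\gamma(1)=r_0\,\pi(p).
\end{equation}

\emph{Step 4. Uniqueness.} By \eqref{e-ends} and the injectivity of $\pi$, the graph of a solution meets $Z$ at most once. Since $b$ is smooth outside $Z$, two solutions can branch only at a point $p=(z,\tau)\in Z$, and $0<\tau<1$. But two solutions through $p$ agree at times $0$ and $1$, and avoid $Z$ at all times other than $\tau$. So they agree on $(-\infty,\tau)$ and on $(\tau,\infty)$.

\emph{Step 5. The solution of Step 3 avoids $S$.} Consider a slot $\lambda$ of $\cc_j=(\chi,J)$, and let $w\in A_j(P_{j+1})\subset P_j$ be the position at its beginning. During $J_\lambda$ the position either equals $T_\lambda(w)$ or stays in one of the sets $\sigma(D)$. In both cases it stays in $T_\lambda(P_j)$, so the graph misses $S_{\cc_j,\lambda}$ by (P1).

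Suppose that $\gamma$ visits a child $\cc'=(\chi\circ\sigma,J_\lambda)$ other than $\cc_{j+1}$. By (P2) and (P3), the point $u^-_{\cc'}=\sigma^{-1}T_\lambda(w)$ lies neither in $P_{j+1}$ nor in $W$. By Step 1 and (P1), the graph misses all sets $S_{\cc',\lambda'}$ and the bodies of all children of $\cc'$. This accounts for every cell.

\emph{Step 6. Measure.} The set $K:=\pi(Z)$ is the decreasing intersection, over $j$, of the unions of all rectangles $A_0\circ\dots\circ A_j(P_{j+1})$. Affine maps preserve ratios of areas, so (P2) gives
\[
\Ll^2(K)\ge\Ll^2(P_0)\prod_{j\ge0}(1-2^{-j-1})>0 .
\]
As $b=0$ for $\tau\ge1$, \eqref{e-ends} shows that $Z^2\supset r_0K\times[1,2]$.
\end{proof}

\begin{lemma}\label{l-thick}
If $\nu=1$, then $\limsup_{r\to0}\theta(x,r)>0$ for all $x\in\overline S$. If $\nu=2$ (respectively $\nu=3$), then $\theta$ (respectively $\kappa$) is bounded below on $\overline S\times(0,1]$ by a positive constant.
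\end{lemma}

\begin{proof}
Let $\nu=1$. A point of $\overline S$ belongs either to the closure of one of the boxes $S_{\cc,\lambda}$, where the claim is clear, or to $Z$. In the second case, for every $j$ it lies in $\chi(D)\times J_\lambda$ for a cell $\cc=(\chi,J)$ and a slot $\lambda$ of generation $j$. The diameter of $D$ is $\sqrt{13}$, and $J_\lambda$ has length $t_{j+1}\ge r_j$. Hence $\Ll^3(S_{\cc,\lambda}\cap B(x,5r_j))\ge ar_j^3$.

Let now $\nu=2$ or $\nu=3$. Call a set \emph{thick in a ball} of radius $r$ if it occupies a fraction at least $c$ of it ($\nu=2$), or contains a sub-ball of radius $cr$ ($\nu=3$). Here $c>0$ may depend on $L$ and may change from line to line, but it does not depend on $j$, $N_j$, $\mu$ or the ball. We claim that
\begin{equation}\label{e-thick}
V_\mu\text{ is thick in }B(z,r)\qquad\text{for all }z\in\overline{V_\mu},\ 0<r\le1 .
\end{equation}
The set $V_\mu$ is a finite union of pieces, each a scaled copy of a fixed disc or of one of the finitely many Lipschitz domains $g(\INT W)$. A piece attached to a tile of order $k$ is thick in all balls centred in its closure with radius at most a fixed multiple of $5^{-k}$. Choose a piece whose closure contains $z$.

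If $\nu=2$, this piece settles the case $r\le2\cdot5^{-N_j}$. Otherwise let $k\le N_j$ be least with $2\cdot5^{-k}<r$. A tile of order $k$ containing $z$ lies in $B(z,r)$ and has side at least $r/10$. The set $V_\mu$ occupies the fraction $a$ of this tile.

If $\nu=3$, the piece is attached to a tile of order $hL$, $h\ge1$, and all larger tiles containing this tile are active. The piece settles the case $r\le2\cdot5^{-(h-1)L}$. Otherwise let $h'\le h-1$ be least with $2\cdot5^{-h'L}<r$. The active tile of order $h'L$ containing the piece lies in $B(z,r)$. Its subtiles of order $(h'+1)L$ have numbers of both parities, so one of them is retired. This gives a disc in $V_\mu\cap B(z,r)$ of radius $c_05^{-(h'+1)L}\ge\frac12c_05^{-2L}r$, and \eqref{e-thick} is proved.

Since $r_j\le t_{j+1}$, it follows that a set $S_{\cc,\lambda}$ of generation $j$ is thick in every ball of $\R^3$ centred in its closure with radius at most $r_j$. Now take $x\in\overline S$ and $r\le r_0$, and choose $j$ with $r_{j+1}<r\le r_j$. If $x\in\overline{S_{\cc,\lambda}}$ for a cell of generation at most $j$, then $S$ is thick in $B(x,r)$.

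Otherwise $x$ lies in the body of a child $(\chi\circ\phi\circ\sigma_j,J_\lambda)$ of a cell $\cc$ of generation $j$. Each point of $\sigma_j(D)$ lies at height at most $4\eps_j$ above $W$. The patch $\phi$ is a similarity on $[0,a]\times[-a,a]$, and $\phi(\INT W)\subset V_\mu$. So $x$ is within distance $4r_{j+1}<4r$ of $\overline{S_{\cc,\lambda}}$.

In both cases $S$ is thick in $B(x,5r)$. Radii between $5r_0$ and $1$ only affect the constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-ex}]
Let $n=3$. By \eqref{e-norm} and Lemma~\ref{l-orbits}, $v$ is $\omega$-admissible and satisfies the required bound, after renaming $\eta$. Lemma~\ref{l-thick} gives the thickness of $S$. In particular no point of $\partial S\subset\R^3\setminus S$ is a density point of $\R^3\setminus S$, so $\Ll^3(\partial S)=0$.

Fix $t>0$. From $Z\subset\overline S$ we get $Z^t\subset\overline{S^t}$. The orbits through $Z$ avoid $S$, so $Z^t\cap S^t=\emptyset$. Thus $Z^t\subset\partial(S^t)$. Finitely many images of $Z^t$ under the flow cover $Z^2$. Hence $\Ll^3(Z^t)>0$, by Lemmas~\ref{l-flow}(a) and~\ref{l-orbits}.

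For $n>3$, take the field $(v(x_1,x_2,x_3),0,\dots,0)$ and the set $S\times(0,1)^{n-3}$.
\end{proof}

\section{Proof of the main result}\label{s-main}

The positive results rest on two propositions. The first is a density theorem that holds at all times simultaneously.

\begin{prop}\label{p-osgood}
Let $\omega$ satisfy {\rm(M2)}, let $v$ be $\omega$-admissible, and let $E\subset\R^n$ be closed and $t>0$. Then almost every $y\in E$ has the following property: for \emph{every} $\tau\in[0,t]$, the set $\Phi_\tau(E)$ has upper density $1$ at $\Phi_\tau(y)$.
\end{prop}

\begin{proof}
We may assume that $E$ is compact and, multiplying $\omega$ by a constant, that $[v]_\omega\le1$. For $\delta>0$ let $\varrho_\delta$ solve $\dot\varrho=\omega(\varrho)$ with $\varrho(0)=\delta$. By (M2), $\varrho_\delta(t)\to0$ as $\delta\to0$. Put
\[
B_{y,\tau}:=B(\Phi_\tau(y),\varrho_\delta(\tau)),\qquad U_{y,\tau}:=\Phi_{-\tau}(B_{y,\tau}),\qquad
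M_\delta A(y):=\sup_{\tau\in[0,t]}\frac{\Ll^n(\Phi_\tau(A)\cap B_{y,\tau})}{\Ll^n(B_{y,\tau})}.
\]
The distance $\rho$ between two distinct trajectories satisfies $\dot\rho\le\omega(\rho)$. By comparison, the open sets $U_{y,\tau}$ \emph{increase with $\tau$}. We claim that, with $C_t:=e^{t\|\dv v\|_\infty}$,
\begin{equation}\label{e-weak}
\Ll^n(\{M_\delta A>\lambda\})\le3^nC_t^2\,\lambda^{-1}\Ll^n(A)\qquad\text{for all open $A$ and all }\lambda,\delta>0 .
\end{equation}

The set on the left is open. Cover a compact subset $K$ of it by finitely many sets $U_{y,\tau}$ for which the ratio defining $M_\delta A$ exceeds $\lambda$. Going through them by decreasing $\tau$, keep each one that is disjoint from those already kept. A discarded set $U_{y',\tau'}$ meets a kept set $U_{y,\tau}$ with $\tau\ge\tau'$. Since $U_{y',\tau'}\subset U_{y',\tau}$, the balls $B_{y',\tau}$ and $B_{y,\tau}$ meet. They have the same radius, so $U_{y',\tau'}\subset\Phi_{-\tau}(3B_{y,\tau})$. Summing over the kept sets and using Lemma~\ref{l-flow}(a) twice, we obtain
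\[
\Ll^n(K)\le3^nC_t\sum\Ll^n(B_{y,\tau})\le\frac{3^nC_t}\lambda\sum\Ll^n\big(\Phi_\tau(A\cap U_{y,\tau})\big)\le\frac{3^nC_t^2}\lambda\,\Ll^n(A).
\]
This proves \eqref{e-weak}.

Let $O\supset E$ be open. By compactness, for small $\delta$ we have $U_{y,t}\subset O$ for all $y\in E$. Then $M_\delta(\R^n\setminus E)=M_\delta(O\setminus E)$ on $E$. As $\Ll^n(O\setminus E)$ can be arbitrarily small, \eqref{e-weak} shows that $M_\delta(\R^n\setminus E)\to0$ in measure on $E$. The convergence holds almost everywhere along a sequence $\delta\to0$, and the statement follows.
\end{proof}

\begin{prop}\label{p-porous}
Let $\omega$ satisfy {\rm(M3)}, let $v$ be $\omega$-admissible, and let $S\subset\R^n$, $t>0$ and $m\ge1$. Let $Y_m$ be the set of $x\in\partial S$ with $|x|\le m$ such that $S\cap B(x,r)$ contains an open ball of radius $r/m$ for every $r\le1/m$. Then $\Ll^n\big(\partial(S^t)\cap(Y_m)^t\big)=0$.
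\end{prop}

\begin{proof}
Assume again that $[v]_\omega\le1$. Set $E:=\partial(S^t)$ and fix $\eps\in(0,1)$. Since $\omega(\rho)\le\ell(\eps)\max\{\rho,\eps\}$, Gr\"onwall's lemma gives
\begin{equation}\label{e-gron}
|\Phi_s(x)-\Phi_s(x')|\le e\max\{|x-x'|,\eps\}\qquad\text{for }|s|\le1/\ell(\eps).
\end{equation}
Divide $[0,t]$ into at most $1+t\ell(\eps)$ intervals of length at most $1/\ell(\eps)$. For such an interval $J$, fix $\tau_0\in J$ and let
\[
X_J:=\{\Phi_{-\tau_0}(y):\ y\in E,\ \Phi_{-\tau}(y)\in Y_m\text{ for some }\tau\in J\}.
\]
The sets $\Phi_{\tau_0}(X_J)$ cover $E\cap(Y_m)^t$. All sets $X_J$ lie in a bounded set independent of $\eps$.

Let $x\in X_J$ and $3m\eps\le r\le1/m$. Write $x=\Phi_s(x')$, with $x'\in Y_m$ and $s=\tau-\tau_0$, $\tau\in J$. Choose $B(x'',r/m)\subset S\cap B(x',r)$. By Lemma~\ref{l-flow}(c), the set $X_J\subset\Phi_s(\Phi_{-\tau}(E))$ misses $\Phi_s(B(x'',r/m))$. By \eqref{e-gron}, this image contains the ball $B(\Phi_s(x''),r/(3m))$, which in turn lies in $B(x,4r)$.

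Consequently there is an integer $k=k(m,n)\ge2$ such that, when a cube of side $h\in[k\eps,1/m]$ is cut into $k^n$ equal cubes, one of them misses $X_J$. Indeed, either the concentric ball of radius $h/4$ misses $X_J$, or we apply the above to a point of $X_J$ in that ball, with $r=h/16$.

Iterating from side $1/m$ down to side about $\eps$, we discard the fraction $k^{-n}$ of the volume at each step. Hence $\Ll^n(X_J)\le C\eps^d$, with $C$ and $d\in(0,1)$ independent of $\eps$ and $J$. By Lemma~\ref{l-flow}(a),
\[
\Ll^n\big(E\cap(Y_m)^t\big)\le C(1+t\ell(\eps))\,\eps^d=C\Big(\eps^d+t\,\frac{\omega(\eps)}{\eps^{1-d}}\Big).
\]
By (M3), the right-hand side tends to $0$ along a sequence $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
Theorem~\ref{t-ex} shows that (a) implies (b). Conversely, assume (b), and let $S$ be of class (S$\nu$), $v$ be $\omega$-admissible and $t>0$. If $\nu=1$, then $v$ is Lipschitz and \cite[Theorem 1]{BCRV} applies.

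Otherwise let $N\subset\partial S$ be the set where (S$\nu$) fails, and $E:=\partial(S^t)$. By Lemma~\ref{l-flow}, we have $\Ll^n(N^t)=0$ and $E\setminus N^t\subset(\partial S\setminus N)^t$.

Let $\nu=2$ and $y\in E\setminus N^t$. There is $\tau\in[0,t]$ with $x:=\Phi_{-\tau}(y)\in\partial S\setminus N$. Since $\Ll^n(\partial S)=0$, the set $\INT S$ has positive lower density at $x$. It is disjoint from $\Phi_{-\tau}(E)$, which therefore has upper density less than $1$ at $x$. By Proposition~\ref{p-osgood}, applied to $-v$, such points $y$ form a negligible set.

Let $\nu=3$. Then $\partial S\setminus N$ is contained in the union of the sets $Y_m$, $m=1,2,\dots$, and Proposition~\ref{p-porous} gives $\Ll^n(E\setminus N^t)=0$.
\end{proof}

In particular, the concrete classes of sets listed in \cite{BCRV} allow fields that are not Lipschitz.

\begin{cor}
Let $v$ be $\omega$-admissible. Then $\Ll^n(\partial(S^t))=0$ for all $t\ge0$ in each of the following cases:
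\begin{enumerate}
\item $\omega$ satisfies {\rm(M2)}, and $S$ has finite perimeter with $\Ha^{n-1}(\partial S\setminus\partial_*S)=0$, where $\partial_*S$ is the reduced boundary;
\item $\omega$ satisfies {\rm(M3)}, and $S$ is a Lipschitz or weakly Lipschitz domain.
\end{enumerate}
\end{cor}

\begin{proof}
In the first case $\Ha^{n-1}(\partial S)<\infty$ and $S$ has density $\frac12$ at each point of $\partial_*S$, so $S$ is of class (S2). In the second case $S$ is, near each boundary point, a bi-Lipschitz image of a half-space, so it is of class (S3).
\end{proof}

We end by showing that Theorem~\ref{t-ex} has no planar counterpart.

\begin{prop}\label{p-plane}
Let $v$ be a divergence-free field on $\R^2$ that is $\omega$-admissible for some modulus $\omega$, and let $S$ be of class {\rm(S1)}. Then $\Ll^2(\partial(S^t))=0$ for all $t\ge0$.
\end{prop}

\begin{proof}
Write $v=\nabla^\perp H$ with $H\in C^1$. The open set $\{v\ne0\}$ has a countable base of sets $U$, each mapped onto an open rectangle by a $C^1$ diffeomorphism with first component $H$. The level sets of $H$ in $U$ are arcs of orbits.

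Let $E:=\partial(S^t)$, and let $N\subset\partial S$ be the set where (S1) fails. Take $y\in E$ outside the negligible set $N^t\cup\partial S\cup\Phi_t(\partial S)$. Then $y=\Phi_\tau(x)$ with $x\in\partial S\setminus N$, $0<\tau<t$ and $v(x)\ne0$. Put $s_0:=\frac12\min\{\tau,t-\tau\}$. Choose $U\ni x$ in the base so small that each orbit arc in $U$ lasts less than $s_0$. Choose a rational $q$ with $|q-\tau|<s_0$ and $\Phi_{-q}(y)\in U$.

Let $A:=H(U\cap\Phi_{-q}(E))$, a $\sigma$-compact subset of $\R$. The set $U\cap H^{-1}(A)$ is contained in $\bigcup_{s\in[0,t]}\Phi_{-s}(E)$, so it misses $\INT S$ by Lemma~\ref{l-flow}(c). Hence $x$ is not a density point of $U\cap H^{-1}(A)$, and $H(x)=H(\Phi_{-q}(y))\in A$ is not a density point of $A$. It follows that $\Phi_{-q}(y)$ lies in a negligible set that depends only on $U$ and $q$. There are countably many pairs $(U,q)$, and Lemma~\ref{l-flow}(a) concludes the proof.
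\end{proof}

\begin{thebibliography}{99}

\bibitem{Aiz} M.~Aizenman. A sufficient condition for the avoidance of sets by measure preserving flows in $\R^n$. \emph{Duke Math. J.} 45 (1978), 809--813.

\bibitem{ACM} G.~Alberti, G.~Crippa, A.~L.~Mazzucato. Exponential self-similar mixing by incompressible flows. \emph{J. Amer. Math. Soc.} 32 (2019), 445--490.

\bibitem{BCRV} F.~Boarotto, L.~Caravenna, F.~Rossi, D.~Vittone. On the Lebesgue measure of the boundary of the evoluted set. \emph{Systems Control Lett.} 158 (2021), 105078.

\bibitem{BR} F.~Boarotto, F.~Rossi. When does the evoluted set have negligible boundary? \emph{IEEE Conference on Decision and Control}, 2021.

\bibitem{CK} R.~Colombo, A.~Kumar. Sharpness of the Osgood criterion for the continuity equation with divergence-free vector fields. arXiv:2601.12096, 2026.

\bibitem{DMR} M.~Duprez, M.~Morancey, F.~Rossi. Minimal time for the continuity equation controlled by a localized perturbation of the velocity vector field. \emph{J. Differential Equations} 269 (2020), 82--124.

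\bibitem{Hirsch} M.~W.~Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem{LLT} K.~L.~Liss, K.~Luan, C.~Tan. Sharpness of the Osgood threshold for anomalous dissipation and non-uniqueness in passive scalar transport. arXiv:2611.24784, 2026.

\bibitem{Moser} J.~Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120 (1965), 286--294.

\bibitem{Smale} S.~Smale. Diffeomorphisms of the 2-sphere. \emph{Proc. Amer. Math. Soc.} 10 (1959), 621--626.

\end{thebibliography}
\end{document}
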